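# WHEN THE ZONOID ORDERING DETERMINES A DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

The zonoid trimmed regions of a distribution, together with their levels, determine the distribution. We ask whether the levels can be dropped, so that only the ordering of points by zonoid depth is known. We consider distributions in $\mathbb R^d$, $d\ge2$, that have a finite mean and are not carried by a hyperplane. If the support is bounded, or if the shape of the outer regions converges, the ordering determines the region at every level not interior to a *band*, an interval of levels whose regions are homothetic about the mean. All empirical distributions, and all nonelliptical finite mixtures of nondegenerate normals, are determined by their ordering. A continuous positive density on a convex body, with finitely many bands, fails to be determined if and only if its directional quantiles at some levels interior to bands are nonzero and form the roots of a hyperbolic polynomial. Irreducible polynomials of every even degree occur, so contours with ambiguous levels need not be ellipsoids. Finally, two heavy-tailed distributions are constructed that have no bands and share their ordering.

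*Key words and phrases.* Zonoid depth, depth ranks, identifiability, Radon transform, hyperbolic polynomial.

**1. Introduction.** Depth-based rank methods, such as the tests of Liu and Singh (1993), use a depth only to decide which of two points is more central. This paper asks how much of a distribution survives in these comparisons when the depth is the zonoid depth.

Let $\mathscr M$ be the set of probability distributions on $\mathbb R^d$ with a finite mean. To $\mu\in\mathscr M$ and a level $\alpha\in(0,1]$, Koshevoy and Mosler (1997) attach the compact convex region

$$D_\alpha(\mu)=\Big\{\int x\,g(x)\,d\mu(x):\ 0\le g\le 1/\alpha,\ \int g\,d\mu=1\Big\}.$$

These regions are the upper level sets of the zonoid depth. They shrink continuously to the mean as $\alpha$ grows, and the closure $D_0(\mu)$ of their union is the closed convex hull of the support. By Theorem 5.6 of that paper, the map $\alpha\mapsto D_\alpha(\mu)$ determines $\mu$. Suppose now that the contours are drawn but their levels are erased. We borrow a word from Section 6 of the same paper.

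DEFINITION 1.1. Distributions $\mu,\nu\in\mathscr M$ are *parallel* if $\{D_\alpha(\mu):0<\alpha\le1\}$ and $\{D_\alpha(\nu):0<\alpha\le1\}$ are the same collection of sets. A distribution is *determined by its ordering* if it is parallel to no other member of $\mathscr M$.

Two distributions are parallel exactly when their depths order $\mathbb R^d$ in the same way (Proposition 2.1). They then have the same mean and affine hull. **Throughout, $d\ge2$, the mean is the origin, and $\mu$ is not carried by a hyperplane.**

Since $N(0,I)$ and $N(0,4I)$ are parallel, one might expect that levels can always be redistributed among contours. What prevents this is the identity

$$\alpha D_\alpha(\mu)=-(1-\alpha)D_{1-\alpha}(\mu), \tag{1.1}$$

which Koshevoy and Mosler used to show that half of the levels suffice. If $D$ is a region and only one $r>0$ makes $-rD$ a region, then $D$ must have level $r/(1+r)$. Ambiguity can therefore arise only if shapes repeat.

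DEFINITION 1.2. The *size* $w_\mu(\alpha)$ is the average over the unit sphere of the support function of $D_\alpha(\mu)$. For $0<\alpha<1$, the *shape* is $S_\mu(\alpha)=D_\alpha(\mu)/w_\mu(\alpha)$. A *band* is a maximal interval of positive length on which $S_\mu$ is constant.

Section 2 shows that levels can change only inside bands, unless every shape recurs arbitrarily close to the mean. Sections 3 and 4 treat bounded supports. There a band can be relabelled only if its shape has a smooth support function, which settles the empirical distributions. If finitely many bands are relabelled, their support functions are, up to factors, roots of hyperbolic polynomials. Section 5 turns this into a necessary and sufficient condition for continuous positive densities on a convex body that have finitely many bands. Section 6 shows that polynomials of every even degree occur, and that recurring shapes occur under heavy tails.

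The characterization results for depths that we know of use the levels. For the halfspace depth, see Koshevoy (2002), Kong and Zuo (2010), the counterexample of Nagy (2021) and the survey of Nagy, Schütt and Werner (2019). Molchanov, Schmutz and Stucki (2014) study a different loss of information, in which only the unlifted zonoid is kept.

The closest work in method is that of Boman (2021); see also Agranovsky et al. (2022), Theorem 7.2. If the Radon transform of a nonzero generalized function supported in a convex body is carried by the supporting hyperplanes of the body, then the body is an ellipsoid. Ellipses also govern nonuniqueness in the planar interior Radon problem [Hägg (2026)]. We follow Boman in reading moment conditions as identities for support functions. In our problem several shapes can cancel one another, and ellipsoids are no longer the only solutions. The outcome resembles the converse of Abel's theorem [Griffiths (1976)].

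Some notation: for a signed measure $\sigma$ on $\mathbb R^d$, $\sigma_p$ is its image under $x\mapsto\langle x,p\rangle$, and

$$U_\sigma(p,t)=\int(\langle x,p\rangle-t)_+\,d\sigma(x).$$

Densities are identified with measures. The image of a measure $\rho$ on $\mathbb R$ under multiplication by $c$ is $c_*\rho$. We write $q_p(\alpha)$ for the $(1-\alpha)$-quantile of $\mu_p$, and

$$L_p(\alpha)=\int_0^\alpha q_p(s)\,ds=\min_t\{\alpha t+U_\mu(p,t)\},\qquad 0<\alpha<1. \tag{1.2}$$

The support function of $D_\alpha(\mu)$ is $L_p(\alpha)/\alpha$ [Koshevoy and Mosler (1997), (8.4) and (8.5)]. For $p\ne0$, the function $L_p$ is concave, positive on $(0,1)$ and zero at both ends. It satisfies $L_p(\alpha)=L_{-p}(1-\alpha)$, which is (1.1). A superscript indicates the distribution when needed.

**2. Recovering the levels.** We first justify the terminology.

PROPOSITION 2.1. *Two distributions are parallel if and only if their zonoid depths induce the same ordering of $\mathbb R^d$.*

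PROOF. A point $y$ is at least as deep as $x$ if and only if every region containing $x$ contains $y$. So the regions determine the ordering.

Conversely, every bounded set of the form $\{y:\operatorname{depth}(y)\ge\operatorname{depth}(x)\}$ is a region. It remains to show that every region $D$ has this form. Let $\alpha$ be the largest level of $D$, and suppose that no point has depth $\alpha$. Then each extreme point $x$ of $D$ is the mean of a probability measure $g\mu$ with $g\le1/\beta$, for some $\beta>\alpha$.

If $g\mu\ne\delta_x$, choose a halfspace $H$ with $0<(g\mu)(H)<1$ and put $\phi=1_H-(g\mu)(H)$. For small $\varepsilon$, the weights $g(1\pm\varepsilon\phi)$ give two distinct points of $D$ with midpoint $x$, which is impossible. Hence $\mu(\{x\})\ge\beta>\alpha$. So $D$ has finitely many extreme points, and all lie in one $D_\beta(\mu)$ with $\beta>\alpha$. This contradicts the choice of $\alpha$. □

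The regions are nested, so a region is identified by its size. The function $w_\mu$ is continuous, nonincreasing and zero only at $1$. If $w_\mu(\alpha)=w_\mu(\beta)$ with $\alpha<\beta$, then every $L_p$ is linear on $[0,\beta]$. Thus $w_\mu$ can be constant only at its maximum. The shape is continuous on $(0,1)$, and (1.1) gives

$$\alpha w_\mu(\alpha)=(1-\alpha)w_\mu(1-\alpha),\qquad S_\mu(1-\alpha)=-S_\mu(\alpha). \tag{2.1}$$

THEOREM 2.1. *If $\mu$ and $\nu$ are parallel, one of the following holds.*

(i) *$S_\mu=S_\nu$ on $(0,1)$, and $D_\alpha(\mu)=D_\alpha(\nu)$ at every level not interior to a band.*

(ii) *$D_\alpha(\mu)\ne D_\alpha(\nu)$ for all $\alpha\in(0,1)$. Moreover, $S_\mu$ is not constant and takes each of its values arbitrarily close to both $0$ and $1$.*

*In particular,* (i) *holds if $S_\mu(\alpha)$ converges as $\alpha\to0$, as it does when the support is bounded.*

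PROOF. The set of levels at which $w_\mu\ne w_\nu$ is open and, by (2.1), symmetric about $1/2$. Let $(a,b)$ be one of its components. Interchanging $\mu$ and $\nu$ if necessary, assume that $w_\mu<w_\nu$ on $(a,b)$.

*Step 1.* We show that for each $\alpha\in(a,b)$ there is $\alpha'\in(\alpha,b]\cap(0,1)$ with $S_\mu(\alpha')=S_\mu(\alpha)$.

Choose $\beta$ with $D_\beta(\nu)=D_\alpha(\mu)$. Since $w_\nu(\beta)<w_\nu(\alpha)$, we have $\beta>\alpha$. The common collection contains the larger region $D_\alpha(\nu)$, so $w_\mu(\alpha)$ is not the maximum of $w_\mu$. Therefore $w_\nu(\beta)=w_\mu(\alpha)>w_\mu(b)=w_\nu(b)$, and $\beta<b$.

By (2.1), $w_\mu(1-\beta)<w_\nu(1-\beta)$. Hence $D_{1-\beta}(\nu)=D_\gamma(\mu)$ for some $\gamma<1-\beta$. If $b<1$, we can take $\gamma\ge1-b$, because $w_\nu(1-\beta)\le w_\nu(1-b)=w_\mu(1-b)$. With $\alpha'=1-\gamma$,

$$S_\mu(\alpha')=-S_\mu(\gamma)=-S_\nu(1-\beta)=S_\nu(\beta)=S_\mu(\alpha).$$

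*Step 2.* By Step 1 and continuity, the levels in $[\alpha,b]\cap(0,1)$ with shape $S_\mu(\alpha)$ have supremum $b$.

If $b<1$, it follows that $S_\mu=S_\mu(b)$ on $(a,b)$. Comparing sizes, each $D_\alpha(\nu)$ with $\alpha\in(a,b)$ is a region of $\mu$ with a level in $[a,b]\cap(0,1)$. So it has this shape too. If $b=1$ and $a>0$, we apply the same argument to $(0,1-a)$ and reflect. This proves (i) unless $(a,b)=(0,1)$.

In that remaining case, every shape is carried by arbitrarily small members of the common collection. So $S_\mu$ and $S_\nu$ take each value arbitrarily close to $1$ and, by (2.1), to $0$. If there is only one shape, (i) holds. Otherwise (ii) holds. □

COROLLARY 2.1. *Let $\mu$ have no band. If $S_\mu$ converges at $0$, or takes some value only finitely often, then $\mu$ is determined by its ordering.*

COROLLARY 2.2. *Suppose that $\mu$ has finite second moments, that $S_\mu$ converges at $0$, and that every $q_p$ is real analytic on $(0,1)$. Then $\mu$ is determined by its ordering if and only if it is not elliptical.*

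PROOF. If there is a band, each ratio $L_p/L_{p'}$ is constant on it, hence on $(0,1)$. So all $\mu_p$ are rescalings of one law. Comparing variances, the scale is the square root of a quadratic form in $p$, and $\mu$ is elliptical. Without a band, Corollary 2.1 applies.

Conversely, if a spherical distribution has support of radius $R\in(0,\infty]$, its regions are the centred balls with radii in $[0,R)$. Many spherical distributions have the same $R$. Affine equivariance gives the elliptical case. □

The corollary covers the uniform distribution on any convex body with real analytic boundary. It also covers finite mixtures of nondegenerate normals with covariance matrices $\Sigma_i$. For these, $L_p(\alpha)/(\alpha\sqrt{2\log(1/\alpha)})$ tends to $\max_i\langle p,\Sigma_ip\rangle^{1/2}$, so the shape converges.

**3. Relabelled bands.** In this section and the next, $\mu$ has bounded support, $\nu$ is parallel to $\mu$, and $\sigma=\mu-\nu$. Then $D_0(\nu)=D_0(\mu)$, and Theorem 2.1(i) applies.

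On a band whose shape has support function $h$, we can write

$$L^\mu_p(\alpha)=\ell(\alpha)h(p),\qquad L^\nu_p(\alpha)=\tilde\ell(\alpha)h(p).$$

Here $\ell$ and $\tilde\ell$ are concave and Lipschitz, and they agree at the endpoints. We call the band *relabelled* if $\ell\ne\tilde\ell$. If $\nu\ne\mu$, some band is relabelled.

Index the relabelled bands by $j$, with endpoints $a_j<b_j$. Let $\rho_j$ be the image of Lebesgue measure on $(a_j,b_j)$ under $\ell_j'$, minus its image under $\tilde\ell_j'$. It has compact support, mass zero and first moment zero. It is not the zero measure, since equidistributed nonincreasing functions agree almost everywhere. Consequently

$$\Psi_j(s)=\int(r-s)_+\,d\rho_j(r)$$

is a nonzero, compactly supported Lipschitz function with $\Psi_j''=\rho_j$.

LEMMA 3.1. *For $p\ne0$,*

$$\sigma_p=\sum_j h_j(p)_*\rho_j,\qquad U_\sigma(p,t)=\sum_j h_j(p)\,\Psi_j\big(t/h_j(p)\big). \tag{3.1}$$

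*The $j$th term of the second sum vanishes outside $T_j(p)=(q_p(b_j+),q_p(a_j-))$, where $q_p(0-)=q_p(0+)$ and $q_p(1+)=q_p(1-)$. The intervals $T_j(p)$ are pairwise disjoint.*

PROOF. Outside the relabelled bands $L_p^\mu=L_p^\nu$, so their derivatives agree almost everywhere on that set. The laws of these derivatives under Lebesgue measure are $\mu_p$ and $\nu_p$. This gives (3.1).

If $a_j>0$, maximality of the band shows that $a_j$ is a limit from the left of levels not interior to any band. Hence $L_p^\mu$ and $L_p^\nu$ have the same left derivative at $a_j$. If $a_j=0$, both initial slopes equal the support function of $D_0(\mu)$. The same reasoning applies at $b_j$. Thus $h_j(p)_*\rho_j$ is carried by the closure of $T_j(p)$. As its mass and first moment vanish, the $j$th term is zero outside $T_j(p)$. Distinct bands have disjoint closures and $q_p$ is monotone, so the intervals are disjoint. □

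THEOREM 3.1. *If $\mu$ has bounded support, the shape of every relabelled band has a support function that is $C^\infty$ on $\mathbb R^d\setminus\{0\}$.*

PROOF. Fix the band, drop its index, and let $p_0\ne0$. Take $\chi\in C_c^\infty(\mathbb R)$ supported in the set where $\Psi(t/h(p_0))\ne0$. By Lemma 3.1, for $p$ near $p_0$,

$$\int\chi(t)U_\sigma(p,t)\,dt=F(h(p)),\qquad F(r)=r^2\int\chi(rs)\Psi(s)\,ds.$$

The function $F$ is smooth for $r>0$. The left side equals $\int f(\langle x,p\rangle)\,d\sigma(x)$ with $f''=\chi$, so it is smooth in $p$. It therefore suffices to find $\chi$ with $F'(h(p_0))\ne0$. Now

$$F'(r)=\int\chi(t)\big[\Psi(s)-s\Psi'(s)\big]_{s=t/r}\,dt.$$

If no $\chi$ works, then $\Psi(s)/s$ is constant on each component of $\{s\ne0:\Psi(s)\ne0\}$. This is impossible, because $\Psi$ vanishes at the endpoint of the component farther from $0$. □

COROLLARY 3.1. *Every finitely supported distribution in $\mathbb R^d$, $d\ge2$, that is not carried by a hyperplane is determined by its ordering.*

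PROOF. Its regions are linear images of polytopes of weights. The support function of a full-dimensional polytope is not differentiable at a facet normal, so no band can be relabelled. □

The competitor $\nu$ here is an arbitrary member of $\mathscr M$. In particular, the sample size need not be known.

**4. Hyperbolic polynomials.** We now find the condition that relabelled bands must satisfy jointly.

DEFINITION 4.1. A real homogeneous polynomial $P(t,p)$ of degree $n$, in which $t^n$ has coefficient one, is *strictly hyperbolic* if $P(\cdot,p)$ has $n$ distinct real zeros for every $p\in\mathbb R^d\setminus\{0\}$. These zeros, as continuous functions of $p$, are its *roots*.

If $\lambda(p)$ is a root, then so is $-\lambda(-p)$. In the notation of Section 3, put

$$\Lambda=\{s\,h_j:\ s\ne0,\ \Psi_j(s)\ne0\}.$$

Every relabelled band contributes to this set of functions. By Lemma 3.1, distinct members of $\Lambda$ differ at every $p\neq0$.

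THEOREM 4.1. *Let $\mu$ have bounded support, let $\nu\ne\mu$ be parallel to it, and suppose that only finitely many bands are relabelled. Then every member of $\Lambda$ is a root of an irreducible strictly hyperbolic polynomial whose roots all belong to $\Lambda$.*

We need a lemma on sums of powers. The use of Wronskians for such sums is classical; see Newman and Slater (1979).

LEMMA 4.1. *Let $E$ be a finite extension of the field $\mathbb C(p)=\mathbb C(p_1,\dots,p_d)$. Let $f_1,\dots,f_r\in E$ be nonzero, with no two having a constant ratio. Put $M_k=\sum_i c_{ik}f_i^k$ for $k\ge1$, where $c_{ik}\in\mathbb C$.*

(i) *If all $M_k$ vanish, then $c_{ik}=0$ for all $i$ and all large $k$.*

(ii) *If all $M_k$ lie in $\mathbb C[p]$ and $c_{1k}\ne0$ for infinitely many $k$, then $f_1$ is integral over $\mathbb C[p]$.*

PROOF. The partial derivatives extend to $E$, and their common kernel is $\mathbb C$. So some linear combination $\partial$ of them, with constant coefficients, makes the elements $u_i=\partial f_i/f_i$ distinct.

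Write $\partial^a(f_i^k)=B_{ai}(k)f_i^k$. Then $B_{ai}\in E[k]$ has degree at most $a$, and its coefficient of $k^a$ is $u_i^a$. Let $\Delta(k)$ be the determinant of $(B_{ai}(k))$, with $0\le a<r$. It is a nonzero polynomial, since its coefficient of $k^{r(r-1)/2}$ is the Vandermonde determinant of the $u_i$. By Cramer's rule,

$$\Delta(k)\,c_{ik}f_i^k=\sum_{a<r}C_{ai}(k)\,\partial^aM_k,\qquad C_{ai}\in E[k]. \tag{4.1}$$

This proves (i).

For (ii), let $v$ be a discrete valuation of $E$ that is nonnegative on $\mathbb C[p]$. The valuation of the right side of (4.1) is bounded below uniformly in $k$. The residue field has characteristic zero. Hence, for all but finitely many integers $k$, $v(\Delta(k))$ equals the least valuation of a coefficient of $\Delta$. So $k\,v(f_1)$ is bounded below along an infinite sequence of $k$, and $v(f_1)\ge0$. The integral closure of $\mathbb C[p]$ in $E$ is a normal Noetherian domain, and is therefore the intersection of these valuation rings. □

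PROOF OF THEOREM 4.1. Combine bands with equal shapes by adding their measures $\rho_j$. By Lemma 3.1, this does not change $\Lambda$, the new $\Psi_j$ are nonzero, and at most one term of the second sum in (3.1) is nonzero at any point. The remaining functions $h_1,\dots,h_J$ are pairwise nonproportional.

Put $m_{jk}=\int s^k\,d\rho_j(s)$. For each $j$, infinitely many $m_{jk}$ are nonzero. Otherwise $s^N\rho_j=0$ for some $N$, and a measure of mass zero carried by $\{0\}$ vanishes. By (3.1),

$$\sum_{j=1}^J m_{jk}\,h_j(p)^k=\int\langle x,p\rangle^k\,d\sigma(x), \tag{4.2}$$

and the right side is a polynomial in $p$.

*Step 1. The $h_j$ are algebraic.* Fix $p\ne0$. The sequences $(m_{jk}h_j(p)^k)_{k\ge1}$ are linearly independent. Indeed, a relation between them gives the same relation between the compactly supported measures $h_j(p)_*\rho_j$. It then holds between the terms of the second sum in (3.1), which are nonzero on disjoint sets.

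Hence $J$ of the equations (4.2) have a nonzero Jacobian with respect to $h_1,\dots,h_J$ at $p$. By the implicit function theorem, the $h_j$ are real analytic on the connected set $\mathbb R^d\setminus\{0\}$, and so they generate a field over $\mathbb C(p)$. A solution of $J$ polynomial equations in $J$ unknowns with nonzero Jacobian is algebraic over the field of coefficients [Lang (2002), Chapter VIII, Section 5]. Thus this field is a finite extension. Let $E$ be its Galois closure and $G$ the Galois group. By Lemma 4.1(ii), each $h_j$ is integral over $\mathbb C[p]$.

*Step 2. The group $G$ preserves $\Lambda$.* For $\tau\in G$, (4.2) gives

$$\sum_j m_{jk}\,\tau(h_j)^k=\sum_i m_{ik}\,h_i^k.$$

Group the terms by proportionality. Each group contains at most one term from each side. By Lemma 4.1(i), for each $j$ there are $i$ and $c\in\mathbb C\setminus\{0\}$ with

$$\tau(h_j)=c\,h_i,\qquad c^km_{jk}=m_{ik}\quad\text{for all large }k.$$

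For large $N$, the measure $z^N(c_*\rho_j-\rho_i)$ on $\mathbb C$ therefore annihilates all polynomials in $z$. It is carried by two segments through $0$. On a compact set with empty interior and connected complement, polynomials are dense in the continuous functions [Rudin (1987), Theorem 20.5]. So $c_*\rho_j=\rho_i$ away from $0$, and also at $0$ because both have mass zero.

It follows that $c$ is real and $\Psi_i(cs)=|c|\Psi_j(s)$. Hence $\tau(sh_j)=cs\,h_i$ belongs to $\Lambda$ whenever $sh_j$ does.

*Step 3.* Let $\lambda_1,\dots,\lambda_n$ be the orbit of a member of $\Lambda$. Its minimal polynomial is $P=\prod_i(t-\lambda_i)$. By integrality, the coefficients of $P$ are polynomials in $p$. The $\lambda_i$ are real and positively homogeneous of degree one, so $P$ is real and homogeneous. They are distinct at every $p\ne0$, so $P$ is strictly hyperbolic. □

With a single shape we obtain a conclusion of Boman's type.

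COROLLARY 4.1. *Under the assumptions of Theorem 4.1, suppose that every relabelled band has shape $K$ or $-K$. Then $K$ is an ellipsoid, not necessarily centred at the mean.*

PROOF. Let $h$ be the support function of $K$, and take $P$ from the theorem. Since $G$ is finite, proportional roots of $P$ differ by a root of unity, hence by a sign. Two distinct positive roots would therefore have the form $sh(p)$ and $s'h(-p)$. As $-sh(-p)$ is also a root, $s'=s$. But $h(p)=h(-p)$ somewhere on the sphere, which contradicts strict hyperbolicity.

So $P$ has one positive and one negative root. The positive one has the form $\langle x_0,p\rangle+\sqrt{Q(p)}$ with $Q$ a positive definite quadratic form. This is the support function of an ellipsoid. □

**5. A criterion for continuous distributions.** Call $\mu$ *regular* if its support is a convex body and it has a density that is continuous and positive in the interior. Then $q_p$ is continuous and strictly decreasing for every $p\ne0$. Consider the following condition.

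(H) There are distinct levels $\alpha_1,\dots,\alpha_n$, $n\ge1$, each interior to a band, such that no function $p\mapsto q_p(\alpha_i)$ vanishes identically and

$$\prod_{i=1}^n\big(t-q_p(\alpha_i)\big) \tag{5.1}$$

is a polynomial in $(t,p)$.

THEOREM 5.1. *Let $\mu$ be regular.*

(i) *If* (H) *holds, then $\mu$ is parallel to infinitely many regular distributions for which the relabelled bands are exactly those containing some $\alpha_i$.*

(ii) *If $\mu$ has finitely many bands, it is determined by its ordering if and only if* (H) *fails.*

The construction rests on the finite propagation speed of hyperbolic equations [Gårding (1951)], in the following form.

LEMMA 5.1. *Let $P$ be strictly hyperbolic with roots $\lambda_1,\dots,\lambda_n$ that do not vanish for $p\ne0$, and let $\phi\in C_c^\infty(\mathbb R)$ be real. There is a real function $f[P,\phi]\in C_c^\infty(\mathbb R^d)$ whose projection for each $p\ne0$ is $\sum_j\lambda_j(p)_*\phi$.*

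PROOF. For $\xi\in\mathbb C^d$ put

$$F(\xi)=\sum_j\int e^{\mathrm is\lambda_j(\xi)}\phi(s)\,ds,$$

summing over the zeros of $P(\cdot,\xi)$ with multiplicity. These zeros are $O(|\xi|)$, and their power sums are polynomials. So $F$ is entire and of exponential type. On $\mathbb R^d$ we have $|\lambda_j(\xi)|\ge c|\xi|$ with $c>0$, so $F$ decays faster than every power there.

By the Paley–Wiener theorem, $F$ is the Fourier transform of a smooth function with compact support. This function is real because $F(-\xi)=\overline{F(\xi)}$ on $\mathbb R^d$. Restricting $F$ to lines through $0$ gives its projections. □

We also use the support theorem [Helgason (1980), Chapter I]. It says that a compactly supported continuous function vanishes outside a compact convex set if its integrals vanish over all hyperplanes missing that set.

PROOF OF THEOREM 5.1. (i) On a band, $q_p(\alpha)=\ell'(\alpha)h(p)$. So $q_p(\alpha_i)=s_ih_i(p)$ with $s_i\ne0$, and the polynomial $P$ in (5.1) satisfies the assumptions of Lemma 5.1.

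Choose $\eta\in(0,1)$ so small that each interval $s_i[1-\eta,1+\eta]$ lies in the interior of the range of $\ell'$ on its band, and intervals belonging to the same band are disjoint. Take a nonzero $W\in C_c^\infty(1-\eta,1+\eta)$ and put $f=f[P,W'']$. This function has integral zero and first moments zero. By compactness of the sphere and the support theorem, it is supported in $\theta D_0(\mu)$ for some $\theta<1$. Hence $\nu=\mu+\varepsilon f$ is regular for small $\varepsilon\neq0$, with the same support and mean as $\mu$.

Consider a band with endpoints $a<b$. Let $\kappa$ be the image of Lebesgue measure on $(a,b)$ under $\ell'$. On the interval $(q_p(b),q_p(a))$ we have $\mu_p=h(p)_*\kappa$ and $\nu_p=h(p)_*\tilde\kappa$, where

$$\tilde\kappa=\kappa+\varepsilon\sum_{i:\ \alpha_i\in(a,b)}(s_i)_*W''.$$

The measure $\tilde\kappa$ does not depend on $p$, and it has the same mass and first moment as $\kappa$. Outside these intervals $\nu_p=\mu_p$. Therefore $L_p^\nu=L_p^\mu$ outside the bands, while on each band $L_p^\nu=\tilde\ell\,h(p)$ with $\tilde\ell=\ell$ at the endpoints.

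On the band, the regions of both distributions run through the multiples of one shape between the same two sizes. If $a=0$, the larger size is that of $D_0(\mu)$, and neither distribution attains it. So $\mu$ and $\nu$ are parallel. Finally, $\tilde\kappa\ne\kappa$ exactly when the band contains some $\alpha_i$.

(ii) One direction is (i). For the other, let $\nu\ne\mu$ be parallel to $\mu$, and take a polynomial from Theorem 4.1. Each root has the form $sh_j$, with $s\ne0$ and $sh_j(p)\in T_j(p)$. Since $q_p$ is continuous, $s=\ell_j'(\alpha)$ for some $\alpha\in(a_j,b_j)$. Thus the root is $p\mapsto q_p(\alpha)$, and (H) holds. □

The assumption of finitely many bands holds automatically for a bounded semialgebraic density with compact support. In that case $U_\mu(p,t)$ is the volume of a member of a semialgebraic family of sets. Such volumes are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [Comte, Lion and Rolin (2000); van den Dries and Miller (1994)]. By (1.2), the set of levels interior to bands is then definable, so it is a finite union of intervals.

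**6. Examples.** A band with an ellipsoidal shape satisfies (H), with a pair of levels $\alpha$ and $1-\alpha$. We show that polynomials of higher degree occur as well.

THEOREM 6.1. *Let $1>c_1>\dots>c_m>0$ and $P_0=\prod_j(t^2-c_j^2|p|^2)$. Let $P$ be a real homogeneous polynomial of degree $2m$, monic in $t$ and sufficiently close to $P_0$. Then some regular distribution on the unit ball satisfies* (H) *with the product* (5.1) *equal to $P$.*

PROOF. Put $c_{-j}=-c_j$. For $P$ near $P_0$, $P$ is strictly hyperbolic, and its roots $\lambda_i$, $i=\pm1,\dots,\pm m$, are uniformly close to the $c_i$ on the unit sphere. Below, $|p|=1$.

Let $\mu_0$ have density proportional to $(1-|x|^2)^{(d-1)/2}$ on the unit ball. Its projections have density proportional to $(1-t^2)^{d-1}$. So for $|t|\le1$, $U_{\mu_0}(p,t)$ is a polynomial $V(t)$ of degree $2d$. We perturb $\mu_0$ so that, near $t=c_j$, this function becomes $k_jV(t/k_j)$, where $k_j=\lambda_j(p)/c_j$.

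*Step 1.* For $r_0>0$ and $1\le j\le m$, put $s_j=1-r_0/c_j$, and consider the numbers

$$s_jc_i\pm r_0=c_i+r_0(\pm1-c_i/c_j). \tag{6.1}$$

Fix $r_0$ so small that they all lie in $(-1,1)$ and none is among $c_1,\dots,c_m$, apart from $s_jc_j+r_0=c_j$.

Choose $W_j\in C_c^\infty(\mathbb R)$ supported close to $s_j$ and equal to $V(c_js)/c_j$ on a neighbourhood of $s_j$. Then choose $\omega\in C_c^\infty(\mathbb R)$, supported very close to $r_0$, with

$$\int\omega(r)\,dr=1,\qquad\int r^k\omega(r)\,dr=0\quad(1\le k\le2d).$$

Define the convolution

$$f_j^P=f[t^2-|p|^2,\omega]*f[P,W_j''].$$

It has integral zero and first moments zero, and

$$U_{f_j^P}(p,t)=\sum_i\sum_\pm\int|\lambda_i(p)|\,W_j\Big(\frac{t\mp r}{\lambda_i(p)}\Big)\omega(r)\,dr. \tag{6.2}$$

Each term is supported near the corresponding number (6.1). If the supports above are small enough, there is $\eta>0$ such that the following holds for all $P$ near $P_0$. The sum (6.2) vanishes for $|t|\ge1-\eta$, and for $|t-c_l|<\eta$ when $1\le l\le m$ and $l\ne j$. For $|t-c_j|<\eta$ it equals

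$$\int k_jV\big((t-r)/k_j\big)\,\omega(r)\,dr=k_jV(t/k_j),$$

by the moment conditions on $\omega$.

*Step 2.* Put

$$\mu=\mu_0+\sum_{j=1}^m\big(f_j^P-f_j^{P_0}\big).$$

By the support theorem, the sum vanishes for $|x|>1-\eta$. The Fourier transform of $f_j^P$ depends continuously on $P$ and is dominated by a fixed integrable function. So the sum tends to zero uniformly as $P\to P_0$, and $\mu$ is regular for $P$ close to $P_0$.

By Step 1, $U_\mu(p,t)=k_jV(t/k_j)$ for $|t-c_j|<\eta$. Let $\alpha_j=-V'(c_j)\in(0,1/2)$. For $P$ near $P_0$ and $\alpha$ near $\alpha_j$, the convex function minimized in (1.2) has a critical point at $t=k_jq_p^{\mu_0}(\alpha)$. Hence $L_p^\mu(\alpha)=k_jL_p^{\mu_0}(\alpha)$.

Thus $\alpha_j$ is interior to a band, and $q_p(\alpha_j)=\lambda_j(p)$. By reflection, $1-\alpha_j$ is interior to a band, and $q_p(1-\alpha_j)=-\lambda_j(-p)=\lambda_{-j}(p)$. □

There are at least three variables, so $P$ can be chosen irreducible. For $m\ge2$, Theorem 5.1(i) then gives distinct parallel distributions for which every relabelled shape has a support function of algebraic degree $2m$. None of these shapes is an ellipsoid.

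We turn to unbounded supports. Theorem 3.1 fails for them. If $X$ has i.i.d. symmetric $3/2$-stable coordinates, then $X$ and $2X$ have parallel distributions with a single shape. Its support function is proportional to $\|p\|_{3/2}$, which is not $C^2$. The second alternative of Theorem 2.1 also occurs.

THEOREM 6.2. *For every $d\ge2$ there are two distinct parallel distributions in $\mathscr M$ that have continuous positive densities, infinite variance and no bands.*

We perturb the Student distribution with density $f_0\propto\langle x\rangle^{-d-3/2}$, where $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\ell_0$ be its function $L_p$ for $|p|=1$. We index levels by $y=\log((1-\alpha)/\alpha)$.

LEMMA 6.1. *Let $N=2d+5$ and let $\varepsilon>0$ be small enough. Suppose that $u$ is smooth on $\mathbb R\times S^{d-1}$, with $u(-y,-p)=u(y,p)$ and $\|u\|_{C^N}\le\varepsilon$. Then some distribution with mean zero and a continuous density comparable to $f_0$ has $L_p(\alpha)=\ell_0(\alpha)(1+u(y,p))$ for $|p|=1$.*

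PROOF. The Student marginal is $g(t)=c\langle t\rangle^{-5/2}$. Use $t$ as a coordinate through $\alpha=\int_t^\infty g$, so that $\ell_0=2c\langle t\rangle^{-1/2}$. Say that a function of $(t,p)$ has *order* $r$ if its derivatives $\partial_t^a\partial_p^\beta$ are $O(\langle t\rangle^{r-a})$. Then $1/(\alpha(1-\alpha))$ has order $3/2$, $dy/dt$ has order $-1$, and $dt/dy$ has order $1$.

The derivative in $\alpha$ of the proposed $L_p$ is

$$t+R(t,p),\qquad R=tu-\frac{\ell_0\,\partial_yu}{\alpha(1-\alpha)}.$$

Here $R$ has order $1$, with constants $O(\varepsilon)$ for up to $N-1$ derivatives. So $t\mapsto t+R$ is an increasing diffeomorphism of $\mathbb R$, and its inverse has the same form. It carries $g$ to a density $g+\psi(\cdot,p)$, where $\psi$ has order $-5/2$, with constants $O(\varepsilon)$ for up to $N-2$ derivatives.

This density has the proposed function $L_p$. That function vanishes at $0$ and $1$ and satisfies $L_p(\alpha)=L_{-p}(1-\alpha)$. Therefore

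$$\int\psi\,dt=\int t\psi\,dt=0,\qquad\psi(-t,-p)=\psi(t,p).$$

Put $\chi(rp)=\int e^{\mathrm irt}\psi(t,p)\,dt$ for $r\ge0$. Subtracting $1+\mathrm irt$ from the exponential gives $|\chi|\le C\varepsilon r^{3/2}$. Integrating by parts gives $|\chi|\le C\varepsilon r^{-d-1}$. The operator $r\partial_r$ replaces $\psi$ by $-\partial_t(t\psi)$. This operation and differentiation in $p$ both preserve the order and the two vanishing moments. Hence

$$|\partial^\beta\chi(\xi)|\le C\varepsilon|\xi|^{-|\beta|}\min\big(|\xi|^{3/2},|\xi|^{-d-1}\big),\qquad|\beta|\le d+2.$$

By a smooth dyadic partition of unity, the inverse Fourier transform $f$ of $\chi$ satisfies

$$|f(x)|\le C\varepsilon\sum_{r\in2^{\mathbb Z}}\frac{\min(r^{d+3/2},r^{-1})}{(1+r|x|)^{d+2}}\le C'\varepsilon\langle x\rangle^{-d-3/2}.$$

The function $f$ is real and continuous, with integral zero. So $f_0+f$ is a probability density comparable to $f_0$, and its projections are $g+\psi(\cdot,p)$. □

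PROOF OF THEOREM 6.2. Let $v(y)=\log(\ell_0/\alpha)$ be the logarithm of the radius of the Student region. It is strictly increasing, and $v(y)-v(-y)=y$. Since $dv/dt$ has order $-1$ and $dt/dy$ has order $1$, all derivatives of $v$ with respect to $y$ are bounded.

For $\delta,\eta>0$ put

$$u(y,p)=\eta\,p_1^2\cos(\pi y/\delta),\qquad z(y)=v(y)-v(2\delta-y).$$

Then $z(y)-y=v(-y)-v(2\delta-y)$ is negative and is $O(\delta)$ in $C^N$. So $z$ is a diffeomorphism of $\mathbb R$ for small $\delta$, and $z(2\delta-y)=-z(y)$. Define $\tilde u$ by

$$e^{v(z)}\big(1+\tilde u(z,p)\big)=e^{v(y)}\big(1+u(y,p)\big),\qquad z=z(y). \tag{6.3}$$

Replacing $y$ by $2\delta-y$ changes $z$ to $-z$, multiplies both exponentials by $e^{-z}$, and leaves $u$ unchanged. Hence $\tilde u$, like $u$, is even in each argument.

Choose first $\delta$ and then $\eta$ so small that Lemma 6.1 applies to $u$ and $\tilde u$. Let $\mu$ and $\nu$ be the resulting distributions. By (6.3), the region of $\mu$ at $y$ is the region of $\nu$ at $z(y)$. So they are parallel, and they are distinct because $z(y)\ne y$. The shape changes whenever $\cos(\pi y/\delta)$ does, so there are no bands. □

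Two cases are left open. For bounded support and infinitely many relabelled bands, we have shown only that the support functions are smooth. We also do not know whether Theorem 2.1(ii) can occur under light tails.
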